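# Exhausting Minimal Functions: Exact Comparison Rates for Unbounded Invariant Sets of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal barrier function proves invariance of $S=\{h\ge0\}$ through an inequality $L_fh\ge-\mu(h)$ on the whole state space. Konda, Ames and Coogan showed that the underlying comparison argument works exactly when an Osgood integral of $\mu$ diverges. This paper asks how much of that class of functions $\mu$ is needed when the $C^1$ function $h$ may be chosen freely. We give two polynomial constructions, both with $S$ unbounded and $\partial S$ smooth. For a planar cubic system, a minimal function can be used if and only if its Osgood integral is at most $\tau\log^*r+O(1)$, with an explicit constant $\tau$. For a one-parameter family of degree eight in $\mathbb R^6$, an invariant half-space has a minimal barrier function if and only if the parameter is irrational. Suitable irrational parameters force the integral to diverge more slowly than any prescribed rate, although the vector field is complete. Hence no countable class of minimal functions suffices for this family. Moreover, any class that does suffice can replace the full class for every continuous system.

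## I. Introduction

A barrier function reduces invariance of a set $S=\{h\ge 0\}$ under $\dot\xi=f(\xi)$ to the scalar inequality
$$L_fh(\xi)\ge-\mu(h(\xi))\quad\text{for all states }\xi. \tag{1}$$
The permitted comparison functions $\mu$ have grown from zero [2] to linear functions [3], extended class $\mathcal K$ functions [4] and more general ones [5]. Konda, Ames and Coogan [1] identified the largest class for which scalar comparison works, the *minimal functions*. Apart from functions with convenient signs, it contains every $\mu$ for which
$$\Omega_\mu(r)=\int_{1/r}^{\delta}\frac{dv}{\mu(-v)}$$
tends to infinity, however slowly.

Much smaller classes remain in use. For instance, the proof rules of [6] assume a locally Lipschitz comparison function. This leads to the question studied here: *if the barrier function may be changed, can the class of minimal functions be reduced without losing any invariant set?*

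Earlier results suggest that it can. Under regularity and compactness assumptions, a locally Lipschitz $\mu$ always works for an invariant set [1, Thm. 3]. Example 3 of [1] needs a function of order $|w|\log(1/|w|)$, but only for the barrier chosen there: the same set is certified by $h(x)=x$ and $\mu(w)=|w|$. Similarly, Mestres and Cortés [7, Ex. IV.1] give a half-plane for which one defining function fails and another succeeds. The distinction between failures of a set and failures of its representation is developed in [8]. Other converse theorems assume robust safety [9], [10], or allow the barrier to depend on time [11]. To our knowledge, no earlier example shows that a set which has a minimal barrier function for a locally Lipschitz system can require a non-Lipschitz $\mu$ for every $C^1$ defining function.

We show that the class cannot be reduced in any essential way, even for complete polynomial vector fields and a half-space. Our lower bounds apply to every $C^1$ barrier function, and they come with matching constructions.

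Several tools are borrowed. Producing arbitrary growth from two almost resonant frequencies goes back to Vijayaraghavan [12], [13] and is central to the universal differential equation of Bournez and Pouly [14]. Those works control selected solutions, whereas we need a bound for all solutions. Our auxiliary functions $\Theta$ are analogues of the Lyapunov functions for forward completeness of Angeli and Sontag [15]. Gaining differentiability by composing with a flat function is a standard step in converse Lyapunov theory [16].

### A. Overview of Contributions

**Section II** relates the minimal functions that can be used for a set to the time that solutions need to move away from it.

**Section III** treats a planar cubic system with integer coefficients.

- Theorem 1 shows that a minimal function can be used exactly when $\Omega_\mu(r)\le\tau\log^*r+O(1)$. This excludes all locally Lipschitz functions, and all products of $|w|$ with finitely many iterated logarithms.

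**Section IV** treats a half-space under a polynomial family $f_\alpha$ on $\mathbb R^6$.

- Theorem 2 shows that a minimal barrier function exists exactly when $\alpha$ is irrational. If the continued fraction denominators $q_k$ of $\alpha$ are odd and grow fast enough, then $\mu$ can be used exactly when $\Omega_\mu(q_k)=o(k)$.
- Theorem 3 shows that a class of minimal functions suffices for these systems if and only if it can replace the full class for all continuous systems.

**Section V** discusses the hypotheses, and **Section VI** concludes.

## II. Minimal Functions and Travel Times

Consider $\dot\xi=f(\xi)$ with $f$ continuous on an open set $\mathcal D\subseteq\mathbb R^n$. Let $S\subseteq\mathcal D$ be relatively closed and put $U=\mathcal D\setminus S$. Boundaries are taken relative to $\mathcal D$, and $L_fh=\nabla h\cdot f$. The letters $c,C$ denote positive constants that may change between occurrences.

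As in [1], a continuous $\mu:\mathbb R\to\mathbb R$ is a *minimal function* if no solution of $\dot w=-\mu(w)$, $w(0)=0$, becomes negative in forward time.

**Definition 1.** A minimal function $\mu$ *certifies* $S$ if some $h\in C^1(\mathcal D)$ with $S=\{h\ge0\}$ satisfies (1) on $\mathcal D$. Such an $h$ is a *minimal barrier function* (MBF) for $S$.

A set that has an MBF is positively invariant [1, Thm. 1]. Write $\mu^+=\max(\mu,0)$ and $1/0=\infty$. For $\delta>0$, define the Osgood integral
$$\Omega_{\mu,\delta}(r)=\int_{1/r}^{\delta}\frac{dv}{\mu^+(-v)}\qquad(r>1/\delta),$$
and set $\Omega_{\mu,\delta}(r)=0$ for $0\le r\le1/\delta$. The four cases of [1, Thm. 2] combine into one statement:
$$\mu\text{ is minimal}\iff\lim_{r\to\infty}\Omega_{\mu,\delta}(r)=\infty\ \text{ for every }\delta>0. \tag{2}$$

An asymptotic upper bound on $\Omega_\mu$ will always mean that, for some $\delta>0$, the function $\Omega_{\mu,\delta}$ is finite and satisfies the bound. Decreasing $\delta$ then changes it only by a constant for large $r$. Note that enlarging $\mu$ weakens (1) and slows the growth of $\Omega_\mu$.

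The first proposition is the source of all our lower bounds.

**Proposition 1.** *Suppose that $\mu$ certifies $S$. Let $\xi_*\in\partial S$ and let $K\subset U$ be compact and nonempty. There are $c,\delta_0>0$ with the following property. If a solution starts in $U$ at a sufficiently small distance $\varepsilon$ from $\xi_*$ and lies in $K$ at time $T\ge0$, then*
$$\Omega_{\mu,\delta}(c/\varepsilon)\le T\qquad\text{for all }0<\delta\le\delta_0.$$

*Proof.* Let $h$ be as in Definition 1, and put $\delta_0=\min_K(-h)>0$ and $v(t)=-h(\xi(t))$. Since $h$ is $C^1$ and $h(\xi_*)=0$, we have $v(0)\le\varepsilon/c$ for some $c>0$. Also $v(T)\ge\delta_0$ and $\dot v\le\mu^+(-v)$. For every $\eta>0$, therefore,
$$\frac{d}{dt}\int_0^{v(t)}\frac{ds}{\mu^+(-s)+\eta}\le1 .$$
Integrate over $[0,T]$ and let $\eta\downarrow0$. ∎

The second proposition constructs a barrier function for a prescribed $\mu$. It needs no monotonicity or smoothness of $\mu$.

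**Proposition 2.** *Let $\mu$ be minimal, with $\Omega=\Omega_{\mu,\delta}$ finite. Let $\Theta:U\to[0,\infty)$ be $C^1$ with $L_f\Theta\ge-1$, and let $M\ge0$. Suppose that, for every $\xi_*\in\partial S$, we have $\Theta(\xi)\to\infty$ as $\xi\to\xi_*$ in $U$, and*
$$\Omega\big(\|\nabla\Theta(\xi)\|^3\big)\le\Theta(\xi)+M\quad\text{for all }\xi\in U\text{ near }\xi_*. \tag{3}$$
*Then $\mu$ certifies $S$.*

*Proof.* Finiteness of $\Omega$ and continuity give $\mu\ge0$ on $[-\delta,0]$. For $0<v\le\delta$, put
$$\nu(v)=\min\{\mu(-v),\sqrt v\},\qquad G(v)=\int_v^\delta\frac{ds}{\nu(s)} .$$
Then $\Omega(1/v)\le G(v)\le\Omega(1/v)+2\sqrt\delta$. By (2), $G$ is a decreasing homeomorphism from $(0,\delta]$ onto $[0,\infty)$. Its difference quotients at $v$ are averages of $-1/\nu$, so they converge to $-1/\nu(v)\in[-\infty,0)$. Hence $\Phi=G^{-1}$ is $C^1$, with $\Phi'=-\nu\circ\Phi$.

Define $V=\Phi(\Theta+M+2\sqrt\delta+1)$ on $U$, and $V=0$ on $S$. This function is continuous, and it is positive exactly on $U$. On $U$ near a boundary point, (3) gives
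$$\Omega(1/V)\ge\Theta+M+1>\Omega(\|\nabla\Theta\|^3).$$
Thus $\|\nabla\Theta\|\le V^{-1/3}$ there, and
$$\|\nabla V\|\le V^{1/2}\|\nabla\Theta\|\le V^{1/6}\to0 .$$
By the mean value theorem, $V$ is $C^1$ on $\mathcal D$ with zero gradient on $S$.

Take $h=-V$. On $U$ we have $L_fh=\nu(V)L_f\Theta\ge-\nu(V)\ge-\mu(h)$. On $S$ we have $L_fh=0\ge-\mu(0)$. ∎

**Remark 1.** Osgood integrals can diverge arbitrarily slowly. Given a nondecreasing $\psi\to\infty$, choose $r_j>0$ with $r_{j+1}>2r_j$ and $\psi(r_j)\ge j$. Let $\chi$ be a sum of continuous nonnegative bumps of unit mass, one in each interval $[1/(2r_j),1/r_j]$. Then $\mu(w)=1/(\chi(|w|)+|w|^{-1/2})$, with $\mu(0)=0$, is minimal and satisfies $\Omega_\mu\le\psi+O(1)$.

## III. A Planar Cubic System

On $\mathcal D=\mathbb R^2$, consider
$$\dot x=xA-8uy,\qquad\dot y=-yA+8ux,\qquad\text{where } u=xy-1,\quad A=2y^2+x-y. \tag{4}$$
Let $S$ be the complement of the convex obstacle $U=\{x>0,\ xy>1\}$. Define
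$$\tau=\int_0^\infty\frac{x\,dx}{x^3-x+2}.$$
This is the time needed to traverse the entire hyperbola branch $\partial S$. Let $\log^*r$ be the number of times that $\log$ must be applied to $r$ to obtain a value at most $1$.

Solutions in $U$ that start near $\partial S$ follow the hyperbola outward, swing around, and return along its other end. We will show that each such turn takes time about $\tau$ and removes one exponential from the reciprocal distance to $S$.

On $U$, put
$$R=x^2+y^2,\qquad\Delta=x^2-y^2,\qquad\theta=\log(y/x),\qquad W=\log(R^4/u).$$
Direct differentiation gives
$$\dot u=8u\Delta,\quad\dot R=2A\Delta,\quad\dot\Delta=2AR-32u(u+1),\quad\dot\theta=\frac{8uR}{u+1}-2A. \tag{5}$$
The first identity holds on the whole plane, so $\partial S$, $U$ and $S$ are invariant. Since $R-A=(x-y)(x+y-1)$ and $x+y>2$ on $U$,
$$\dot W=-\frac{8(x-y)^2(x+y)(x+y-1)}{R}\le0 .$$

We will also use the following bounds on $U$:
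$$R\ge2(u+1),\qquad R\ge e^{|\theta|},\qquad W\ge3\log R,\qquad\tfrac12\sqrt R\le A\le2R. \tag{6}$$
The first three follow from $R=2(u+1)\cosh\theta$. For the last, if $y\ge x$ then $R\le A\le2y^2$. If $x\ge y$, then $x\ge1$ and $7x/8\le x-1/8\le A\le2y^2+x$.

By (6), the sublevel sets of $W$ are compact in $U$. In particular, the flow $\varphi_t$ is defined on $U$ for all $t\ge0$.

**Lemma 1.** *For every sufficiently large constant $W_*$, the time $E(\xi)=\inf\{t\ge0:W(\varphi_t\xi)\le W_*\}$ satisfies*
$$E(\xi)=\tau\log^*W(\xi)+O(1)\quad\text{uniformly on }U.$$

*Proof.* All arcs considered below lie in $\{W\ge W_*\}$. For $W_*$ large, $R\le7$ then implies $u\le1/20$. We cover this set by four regions:
$$\begin{aligned}Q_1&=\{R\ge7,\ u\le2,\ \Delta<0\},&Q_2&=\{R\le7\},\\ Q_3&=\{R\ge7,\ u\le2,\ \Delta>0\},&Q_4&=\{u\ge2\}.\end{aligned}$$
When comparing the endpoints of an arc, we use primes for the final values.

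*Step 1: the regions are visited in cyclic order, each for a bounded time.*

In $Q_1\cup Q_3$ we have $\Delta^2=R^2-4(u+1)^2\ge R^2/4$, so $|\dot R|\ge R^{3/2}/2$. For any $X\ge7$, a visit to either region therefore spends time at most $4/\sqrt X$ in $\{R\ge X\}$. In $Q_1$ both $R$ and $u$ decrease, so the exit is into $Q_2$. In $Q_3$ both increase, so the exit is into $Q_4$.

In $Q_2$ we have $\dot\Delta\ge2^{3/2}-32\cdot\frac1{20}\cdot\frac{21}{20}>1$ and $|\Delta|\le7$. A visit lasts at most $14$. It ends with $R=7$ and $\dot R\ge0$, hence in $Q_3$.

In $Q_4$ we have $R\ge e^{W/4}$, and (5) and (6) give
$$\dot\theta\ge\tfrac43R\ge e^{W/8}e^{|\theta|/2}. \tag{7}$$
A visit therefore lasts at most $4e^{-W'/8}$. It ends with $u=2$ and $\dot u\le0$, hence in $Q_1$.

Call a complete passage through $Q_1,\dots,Q_4$ a *turn*.

*Step 2: the change of $W$.* Consider an arc lying in a single region.

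- In $Q_1$, $d\log u/d\log R=4R/A\ge2$ and $R$ decreases, so $R^2/u$ is nondecreasing. Hence $W'\ge\log(R^2/u)=(W-\log u)/2\ge W/3$.
- In $Q_2$, both $\dot W$ and the duration are bounded. Hence $W'\ge W/2$.
- In $Q_3$, $y^2\le xy\le3$, so $A\le6+\sqrt R\le4\sqrt R$. Thus $d\log u/d\sqrt R=8\sqrt R/A\in[2,16]$. The upper bound gives $W-W'\le\log(u'/u)\le16\sqrt{R'}\le16e^{W'/6}$, so $W'\ge\log W$. For a complete visit we have $R=7$ and $u'=2$, and the lower bound gives $2(\sqrt{R'}-\sqrt7)\le\log(2/u)\le W$. In that case $W'\le4\log R'\le8\log W$.
- In $Q_4$, $\theta$ increases, and $R$ decreases only while $\theta>0$. By (5)–(7), $|d\log R/d\theta|\le3$. Hence $R\le R'e^{3|\theta'|}\le(R')^4$, and $W\le4\log R\le16\log R'\le6W'$.

Combining these estimates with the monotonicity of $W$, every turn satisfies
$$\tfrac17\log W\le W'\le8\log W. \tag{8}$$
The left inequality also holds for an incomplete turn.

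*Step 3: a turn ending with $W'=X$ lasts $\tau+O(X^{-1/2})$.*

On its $Q_4$ part and at its initial point, the turn has $R\ge e^{X/4}>X$. The part with $R\le X$ is therefore a single arc. By Step 1, the rest takes time at most $8/\sqrt X+4e^{-X/8}$.

On that arc, $u\le X^4e^{-X}$ and $1/x\le y=(1+u)/x\le\sqrt X$. Put $A_0(x)=A(x,1/x)=(x^3-x+2)/x^2$, which is at least $1/2$. Then
$$\dot x/x=A-8uy/x=A_0(x)+O(uX)=A_0(x)\big(1+O(X^5e^{-X})\big).$$
The arc begins at $x=O(X^{-1/2})$ and ends at $x\ge\sqrt{X/2}$. Integrating $dx/(xA_0(x))$ proves the claim.

*Step 4: counting turns.*

By (8), each turn at least halves $W$. So the solution reaches the level $W_*$ after an incomplete turn, finitely many turns, and another incomplete turn. If it does so within the first incomplete turn, then $W(\xi)\le e^{7W_*}$ and $E(\xi)$ is bounded, which gives the result in that case.

Otherwise, let $W_0>\dots>W_n\ge W_*$ be the values of $W$ separating these pieces, where $n$ is the number of turns. The errors in Step 3 are dominated by a geometric series, so $E(\xi)=n\tau+O(1)$. The left inequality in (8) gives $\log^*W(\xi)=\log^*W_0+O(1)$ and $W_n\le e^{7W_*}$. For $W_*$ large, (8) also gives
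$$W_{j+1}/16\le\log(W_j/16),\qquad14W_{j+1}\ge\log(14W_j).$$
It follows that
$$\log^*(14W_0)-\log^*(14W_n)\le n\le\log^*(W_0/16).$$
Hence $n=\log^*W(\xi)+O(1)$. ∎

We can now determine every minimal function that certifies $S$.

**Theorem 1.** *For system (4), a minimal function $\mu$ certifies $S$ if and only if*
$$\Omega_\mu(r)\le\tau\log^*r+O(1). \tag{9}$$

*Proof.* For necessity, apply Proposition 1 with $\xi_*=(1,1)$, $K=\{W\le W_*\}$ and initial state $(1+\varepsilon,1)$. At this state $W=\log(1/\varepsilon)+O(1)$. Lemma 1 gives $\Omega_\mu(c/\varepsilon)\le\tau\log^*(1/\varepsilon)+O(1)$, which is (9).

For sufficiency, take a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ below $W_*+1$ and $1$ above $W_*+2$. Put
$$\Theta(\xi)=\int_0^\infty\beta\big(W(\varphi_t\xi)\big)\,dt .$$
Since $E$ is locally bounded, $\Theta$ is smooth on $U$, and $L_f\Theta=-\beta(W)\ge-1$. Lemma 1, applied at the levels $W_*$ and $W_*+2$, gives $\Theta=\tau\log^*W+O(1)$. In particular, $\Theta\to\infty$ at $\partial S$.

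Let $X=W(\xi)$. Along the forward orbit of $\xi$, both $R$ and $1/u$ are at most $e^X$. Hence $\|Df\|\le Ce^X$ and $\|\nabla W\|\le Ce^{2X}$ on that orbit. Since $E(\xi)\le CX$, Gronwall's inequality yields
$$\|\nabla\Theta(\xi)\|\le CXe^{2X}\exp(CXe^X).$$
Therefore $\log^*(\|\nabla\Theta\|^3)\le\log^*W+O(1)$ on $U$. Together with (9), this gives (3) with a single constant $M$, and Proposition 2 applies. ∎

**Example 1.** For $v>0$, let $\ell_0(v)=1/v$ and $\ell_{j+1}=\max(1,\log\ell_j)$. For $\kappa>0$ and $k\in\{0,1,\dots,\infty\}$, put
$$\mu_{k,\kappa}(w)=\kappa|w|\prod_{j=1}^k\ell_j(|w|),\qquad\mu_{k,\kappa}(0)=0 .$$
If $k$ is finite, the Osgood integral is $\kappa^{-1}$ times the $(k+1)$-fold logarithm of $r$, up to a bounded term. So $\mu_{k,\kappa}$ is minimal, but it does not certify $S$ for any gain $\kappa$.

If $k=\infty$, let $e_0=1$ and $e_{j+1}=\exp e_j$. Each range $e_j\le1/v\le e_{j+1}$ contributes exactly $1/\kappa$ to the integral. Thus the integral is $\kappa^{-1}\log^*r+O(1)$, and $\mu_{\infty,\kappa}$ certifies $S$ if and only if $\kappa\ge1/\tau$.

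## IV. Invariant Half-Spaces

We next show that no fixed rate covers all polynomial systems. Identify $\mathcal D=\mathbb R^6$ with $\mathbb C^3$, and write $\xi=(z,a,b)$ with $z=x+iy$. For $\alpha\in(0,1)$, let $f_\alpha$ be the vector field
$$\dot z=\rho z^3,\qquad\dot a=i\rho\omega a,\qquad\dot b=i\alpha\rho\omega b, \tag{10}$$
where
$$\rho=\big((\operatorname{Im}a)^2+(\operatorname{Im}b)^2\big)^2,\qquad\omega=\operatorname{Re}z^3+\operatorname{Im}z^3=(x-y)(x^2+4xy+y^2).$$
This is a real polynomial vector field of degree eight. Since $\dot y=\rho y(3x^2-y^2)$, the half-space $S=\{y\le0\}$ and its complement $U$ are invariant.

The moduli $|a|$ and $|b|$ are conserved, and $0\le\rho\le m^2$ for $m=|a|^2+|b|^2$. The variable $s=x+y$ satisfies $\dot s=\rho\omega$. Along each solution there are therefore constants $\theta_1,\theta_2$ with
$$\operatorname{Im}a=|a|\sin(s+\theta_1),\qquad\operatorname{Im}b=|b|\sin(\alpha s+\theta_2). \tag{11}$$
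For $z\ne0$ we have $\frac d{dt}z^{-2}=-2\rho$. Hence $I=-\operatorname{Im}z^{-2}=2xy/|z|^4$ is conserved, and
$$|I|\le|z|^{-2},\qquad(x\pm y)^2=|z|^2\big(1\pm I|z|^2\big). \tag{12}$$
Thus $z$ follows the orbits of $\dot z=z^3$, and it slows down whenever both sines in (11) are small.

We recall some facts on continued fractions [17, Ch. X]. The convergents $p_k/q_k$ of an irrational $\alpha\in(0,1)$ are in lowest terms and satisfy $|\alpha-p_k/q_k|\le1/(q_kq_{k+1})$. Moreover $q_0=1$, $q_1=n_1$ and $q_{k+1}=n_{k+1}q_k+q_{k-1}$, and every sequence of positive integers $n_k$ occurs.

**Definition 2.** An irrational $\alpha\in(0,1)$ is *sparse* if all $q_k$ are odd, $q_1\ge21$, and $q_{k+1}\ge e^{q_k}$ for all $k$.

Taking $n_1$ odd and all later $n_k$ even, with each $n_k$ large, produces sparse numbers whose denominators grow as fast as desired.

### A. Necessary and sufficient conditions for certification

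The first lemma shows that each denominator of $\alpha$ delays every solution passing through the corresponding scale.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $p/q$ be a convergent of an irrational $\alpha$. Every solution arc of (10) on which $|z|$ takes both values $q$ and $20q$ lasts at least $c_0/m^2$.*

*Proof.* By (12), $|I|\le(20q)^{-2}$. Take a subarc in $q\le|z|\le10q$ that joins the two bounding circles. By (12), $|s|\le2q$ at its inner end and $|s|\ge8q$ at its outer end. So $s$ covers an interval $J$ of length at least $6q$.

The interval $J$ contains $q$ consecutive zeros $s_j=s_0+\pi j$, $0\le j<q$, of $\sin(s+\theta_1)$, together with the intervals $[s_j,s_j+1/q]$. Modulo $1$, the numbers $jp/q$ run through all multiples of $1/q$, and $j|\alpha-p/q|\le1/q$. For some $j$, therefore, $\alpha s_j+\theta_2$ lies within $\pi/(2q)+\pi/q<5/q$ of $\pi\mathbb Z$.

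When $s\in[s_j,s_j+1/q]$, both sines in (11) are at most $6/q$ in absolute value. At such times on the subarc,
$$|\dot s|\le(36m/q^2)^2\sqrt2\,(10q)^3=Cm^2/q .$$
Crossing this interval takes time at least $1/(Cm^2)$. ∎

The second lemma shows that, for one choice of phases, the total delay between consecutive denominators is bounded. Put $\rho_*(s)=(\sin^2s+\cos^2\alpha s)^2$, which is positive when $\alpha$ is irrational.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for sparse $\alpha$ and $k\ge1$,*
$$\min_{[0,\,q_{k+1}/8]}\rho_*\ge(8q_k)^{-4},\qquad\int_{q_k/8}^{q_{k+1}/8}\frac{ds}{s^3\rho_*(s)}\le C_0 .$$

*Proof.* Write $p/q=p_k/q_k$. Let $\sigma(s)$ and $\sigma_0(s)$ be the Euclidean norms of $(\sin s,\cos\alpha s)$ and $(\sin s,\cos(ps/q))$, so that $\rho_*=\sigma^4$. Divide the line into cells $s=\pi n+t$, $|t|\le\pi/2$, and put $d_n=|\cos(\pi pn/q)|$. On the $n$th cell,
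$$d_n+|t|\le|\cos(ps/q)|+2|t|\le|\cos(ps/q)|+\pi|\sin s|\le4\sigma_0(s).$$
If $pn\equiv j\pmod q$ with $0\le j<q$, then $d_n\ge|q-2j|/q\ge1/q$, because $q$ is odd. For $0\le s\le q_{k+1}/8$ it follows that $|\sigma-\sigma_0|\le1/(8q)\le\sigma_0/2$. Hence
$$\sigma(s)\ge(d_n+|t|)/8\ge1/(8q),$$
which proves the first assertion.

The same bound shows that the part of the $n$th cell within $[0,q_{k+1}/8]$ contributes at most $Cd_n^{-3}$ to $\int ds/\rho_*$. A subinterval of length at most $q/8$ meets at most $q$ cells, and these have distinct residues $j$. Its contribution is thus at most $Cq^3\sum_{j=0}^{q-1}|q-2j|^{-3}\le Cq^3$. Splitting the range of integration at the points $lq/8$ bounds the required integral by $\sum_{l\ge1}(lq/8)^{-3}Cq^3$, which is an absolute constant. ∎

**Theorem 2.** *Consider (10) and the invariant half-space $S=\{y\le0\}$.*

1. *If $\alpha$ is rational, then $S$ has no MBF.*
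2. *If $\alpha$ is irrational, then all solutions exist for all $t\in\mathbb R$, and $S$ has an MBF.*
3. *If $\alpha$ is sparse, then a minimal function $\mu$ certifies $S$ if and only if $\Omega_\mu(q_k)=o(k)$ as $k\to\infty$.*

*Proof.* We first prove part 2 and the sufficient direction of part 3.

*Completeness.* Let $\alpha$ be irrational. Choose a subsequence $r_k$ of its denominators with $r_1\ge21$ and $r_{k+1}\ge e^{r_k}$, taking $r_k=q_k$ if $\alpha$ is sparse. The annuli $r_k\le|z|\le20r_k$ are disjoint. Since $m$ is conserved, an unbounded solution must cross infinitely many of them. By Lemma 2 this takes infinite time, in either time direction.

*Growth over unit time.* Let $\varphi_t$ be the flow of $g=f_\alpha/(1+m^2)$. Under this flow, crossing an annulus takes time at least $c_0$. On $U$, put $P=r_1+m+|z|^2+1/y$. We claim that there is an integer $B$ such that
$$P(\xi)\le r_k,\quad|t|\le1\quad\Longrightarrow\quad P(\varphi_t\xi)\le r_{k+B}. \tag{13}$$
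Take an integer $B_0>1/c_0$ and put $r=r_{k+B_0}$. For $|t|\le1$ we have $|z|\le r$, and hence $|\dot y|\le3r^2y$. It follows that $P\le r+r^2+re^{3r^2}\le\exp(\exp r)$. This proves (13) with $B=B_0+2$.

*Construction of the barrier.* Let $N$ be a strictly increasing $C^1$ function on $[r_1,\infty)$ with $N(r_k)=k$ and $N'\le1$. Applying (13) in both time directions gives
$$|N(P(\varphi_t\xi))-N(P(\xi))|\le B+1\qquad(|t|\le1). \tag{14}$$
Define
$$\Theta(\xi)=\frac1{(B+1)(1+m^2)}\int_0^1N(P(\varphi_t\xi))\,dt .$$
This function is $C^1$ and nonnegative on $U$. Since $m$ is conserved,
$$L_{f_\alpha}\Theta(\xi)=\frac{N(P(\varphi_1\xi))-N(P(\xi))}{B+1}\ge-1 .$$

Fix $\xi_*\in\partial S$, let $\xi\to\xi_*$ in $U$, and put $k=\lceil N(P(\xi))\rceil$. Then $k\to\infty$ while $m$ stays bounded, so (14) gives $\Theta(\xi)\ge ck$ with $c>0$ depending on $\xi_*$. On $U$, both $\|\nabla P\|$ and $\|Dg\|$ are bounded by a polynomial in $P$. By (13) and Gronwall's inequality, for large $k$,
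$$\|\nabla\Theta(\xi)\|^3\le\exp\big(Cr_{k+B}^{\,C}\big)\le r_{k+B+2}.$$
If $\Omega_\mu(r_k)=o(k)$, then (3) holds near $\xi_*$ with $M=0$. Proposition 2 then shows that $\mu$ certifies $S$. Such a minimal function exists by Remark 1, applied with $\psi=\sqrt N$.

We now prove part 1 and the necessary direction of part 3.

*Excursions.* Fix $a(0)$ and $b(0)$, and let $z(0)=1-\varepsilon+i\varepsilon$ with $0<\varepsilon\le1/4$. Then $s(0)=1$, and the initial state is at distance $\sqrt2\,\varepsilon$ from the boundary point $\xi_*=(1,a(0),b(0))$. The conserved quantity $I$ depends continuously on $\varepsilon$, and $I\sim2\varepsilon$ as $\varepsilon\to0$.

For the phases chosen below, $\rho$ is a positive continuous function of $s$. The point $z$ stays in the open first quadrant, and $z^{-2}$ moves to the left along a horizontal line until it reaches its mirror image in the imaginary axis. It travels a distance at most $2|z(0)|^{-2}\le4$. At the end of this excursion, $z=\varepsilon+i(1-\varepsilon)$. The final state therefore lies in the compact set
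$$K=\{|z|\le1,\ y\ge3/4,\ m=m(0)\}\subset U,$$
which does not depend on $\varepsilon$.

*Rational $\alpha$.* Take $|a|=|b|=1$, and choose the phases so that the two sines in (11) have no common zero. Then $\rho$ is positive and periodic in $s$, so it is bounded below by a positive constant. The duration of the excursion is bounded independently of $\varepsilon$. If some minimal function certified $S$, Proposition 1 would contradict (2).

*Sparse $\alpha$.* For $\lambda>0$, take $a(0)=\lambda e^{i}$ and $b(0)=i\lambda e^{i\alpha}$. Then $\rho=\lambda^4\rho_*(s)$. For large $k$, choose $\varepsilon=\varepsilon_k\sim64/q_{k+1}^2$ so that $I=128/q_{k+1}^2$. The excursion lasts $\lambda^{-4}T_k$, where $T_k$ is its duration for $\lambda=1$.

By (12), $s$ depends only on $|z|$ and $I$, so the two halves of the excursion take equal time. On the first half $x\ge y$, and $s$ increases from $1$ to $\sqrt{2/I}=q_{k+1}/8$. Take $\lambda=1$ and split this half into two parts.

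- While $I|z|^2\le1/2$, (12) gives $\omega\ge|z|^3/\sqrt2\ge s^3/4$. By Lemma 3, this part lasts at most
$$4\int_1^{q_{k+1}/8}\frac{ds}{s^3\rho_*(s)}\le4C_0k+O(1).$$
- On the remainder, $0\le\operatorname{Re}z^{-2}\le2I$, and $\operatorname{Re}z^{-2}$ decreases at speed at least $2(8q_k)^{-4}$. This part lasts at most $I(8q_k)^4$, which tends to zero.

Hence $T_k\le8C_0k+O(1)$.

Suppose that $\mu$ certifies $S$. Proposition 1 with $\lambda=1$ shows that $\Omega_{\mu,\delta}$ is finite for some $\delta$. Now apply the proposition for an arbitrary $\lambda$. Decreasing $\delta$ if necessary only changes the integral by a constant, and $c/\varepsilon_k\ge q_k$ for large $k$. Therefore
$$\limsup_{k\to\infty}\frac{\Omega_{\mu,\delta}(q_k)}{k}\le\frac{8C_0}{\lambda^4}.$$
Letting $\lambda\to\infty$ completes the proof. ∎

**Corollary 1.**

1. *For every nondecreasing $\psi\to\infty$, there is a sparse $\alpha$ such that every minimal function certifying $S$ for (10) satisfies $\Omega_\mu=o(\psi)$.*
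2. *For every countable class of minimal functions, there is a sparse $\alpha$ for which no member of the class certifies $S$.*

*In both cases $f_\alpha$ is complete and $S$ has an MBF.*

*Proof.* For part 1, choose $\alpha$ with $\psi(q_k)\ge k+1$. For $q_k\le r\le q_{k+1}$, Theorem 2 gives $\Omega_\mu(r)\le\Omega_\mu(q_{k+1})=o(k+1)=o(\psi(r))$.

For part 2, enumerate the class as $\mu_1,\mu_2,\dots$. By (2), we can choose $q_k$ so large that $\Omega_{\mu_j,1/l}(q_k)\ge k$ for all $j,l\le k$. Then $\Omega_{\mu_j,\delta}(q_k)=o(k)$ fails for every $j$ and every $\delta>0$. ∎

### B. Comparing to general continuous systems

The family (10) is in fact as demanding as all continuous systems taken together.

**Theorem 3.** *For a class $\mathcal F$ of minimal functions, the following are equivalent.*

1. *For every sparse $\alpha$, some member of $\mathcal F$ certifies $\{y\le0\}$ for (10).*
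2. *For every nondecreasing $\psi\to\infty$, some $\mu\in\mathcal F$ satisfies $\Omega_\mu\le\psi+O(1)$.*
3. *For every continuous system on an open subset of any $\mathbb R^n$, every set that has an MBF is certified by a member of $\mathcal F$.*

*Proof.* Theorem 2 gives 3 ⇒ 1, and Corollary 1 gives 1 ⇒ 2. Assume 2, and let $h$ be an MBF for a set $S$, with minimal function $\mu_0$.

By (2) and monotone convergence, there are numbers $1=v_0>v_1>\cdots\to0$ and $\eta_j>0$ with
$$\int_{v_{j+1}}^{v_j}\frac{dv}{\mu_0^+(-v)+\eta_j}>1 .$$
Take a positive continuous function $\eta$ on $(0,\infty)$ with $\eta\le\eta_j$ on $[v_{j+1},v_j]$. Put
$$\nu(v)=\mu_0^+(-v)+\eta(v),\qquad F(v)=\int_v^\infty\frac{(1-s)^+}{\nu(s)}\,ds .$$
Then $F$ is $C^1$ and nonincreasing, and $F(v)\to\infty$ as $v\downarrow0$. By (1), the function $\Theta=F(-h)$ satisfies $L_f\Theta\ge-1$ on $U$. It tends to infinity at $\partial S$.

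The function $\gamma(v)=v^{-1}\max_{[v,1]}\nu^{-3}$ is continuous and strictly decreasing on $(0,1]$, and it tends to infinity at $0$. On $U$ near any boundary point we have $\|\nabla h\|^3\le1/|h|$, and therefore $\|\nabla\Theta\|^3\le\gamma(-h)$.

Apply 2 with $\psi=F\circ\gamma^{-1}$. This gives $\mu\in\mathcal F$ and $M\ge0$ such that, near every boundary point,
$$\Omega_\mu(\|\nabla\Theta\|^3)\le\psi(\gamma(-h))+M=\Theta+M .$$
By Proposition 2, $\mu$ certifies $S$. ∎

## V. Discussion on Regularity and Compactness

Both constructions have a regular boundary and a polynomial vector field. The only hypothesis of [1, Thm. 3] that they violate is compactness, and the method depends on this. Near a compact invariant set of a locally Lipschitz system, the distance to the set grows at most exponentially. The travel times in Proposition 1 are then at least of order $\log(1/\varepsilon)$.

The lower bounds use very little smoothness of $h$ at the boundary. If $h$ is $C^1$ on $U$ and only locally Hölder with exponent $\beta$ at $\partial S$, Proposition 1 holds with $c/\varepsilon^\beta$ in place of $c/\varepsilon$. The necessary conditions in Theorems 1 and 2 are unchanged. Mere continuity is different. Let $\Theta$ be either of the functions built in those proofs. Then $h=-e^{-\Theta}$ extends continuously by zero to $S$ and satisfies $L_fh\ge-|h|$ on $U$.

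The barrier in Proposition 2 vanishes on $S$, as [1] permits. It can be made positive on the interior of $S$ if $\mu$ is redefined as $\sqrt w$ for $w>0$, which does not affect $\Omega_\mu$. To do so, add $h_+=\sum_j\epsilon_j^2\chi_j^2$, where the $\chi_j$ are smooth bumps with compact support in the interior whose positivity sets cover it. For sufficiently small $\epsilon_j>0$, the sum is $C^1$, and the Cauchy–Schwarz inequality gives $|L_fh_+|\le\sqrt{h_+}$.

Finally, the results concern one scalar inequality imposed on the whole domain, which is the defining feature of [1]. They do not restrict conditions imposed only on $S$, as in [7], or conditions with state-dependent rates. Indeed, the identities $\dot u=8u\Delta$ and $\dot y=\rho y(3x^2-y^2)$ prove invariance immediately.

## VI. Conclusion

This paper determined exactly which minimal functions certify an unbounded invariant set for a planar cubic system, and a half-space for a family of complete polynomial systems in $\mathbb R^6$. The first system requires Osgood integrals that grow no faster than $\tau\log^*r$. The family requires integrals that diverge arbitrarily slowly. The full generality of the divergence condition in [1] is therefore needed even for polynomial dynamics and a single linear constraint. We have not determined the least dimension in which arbitrarily slow rates occur, nor whether $\log^*$ is the slowest rate required by planar polynomial systems.
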